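# The Approximation Threshold of Bayesian Active Diagnosis with Persistent Sensor Faults and Non-Persistent Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how to choose $T$ sensing actions adaptively so as to rule out the largest prior mass of discrete states, when the sensors have an unknown persistent fault mode in $\mathcal Q$ and fresh noise in $\mathcal W$ at each step. For uniform faults and noise, Yong and Ozay stated that the greedy policy attains a fraction $1-e^{-1/(|\mathcal Q||\mathcal W|^T)}$ of the optimum. This fraction decays exponentially in $T$, and the greedy policy can in fact fall arbitrarily far below it. For fixed $|\mathcal Q|\ge5$, $|\mathcal W|$ and $\varepsilon>0$, we give a polynomial-time policy that attains $2/(|\mathcal Q|+1)-\varepsilon$ at every budget, and we prove that attaining $2/(|\mathcal Q|+1)+\varepsilon$ is NP-hard. The policy extends to arbitrary fault priors. For biased noise it improves the stated ratio by an exponential factor, and we show that some exponential decay in $T$ is then unavoidable unless FPT = W[1].**

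## I. Introduction

In safety-critical diagnosis, a state may be discarded only when no combination of sensor faults and noise reconciles it with the measurements. With a limited number of measurements, a natural goal is to discard as much prior mass as possible. Persistent faults make this difficult because a state survives until *all* of its fault modes are contradicted, so actions that are useless separately can be valuable together.

*Related Work.* Without faults or noise, the eliminated mass is adaptive submodular and the greedy policy has ratio $1-1/e$ [2], matching the hardness of maximum coverage [3]. Javdani et al. [4] extended adaptive submodularity to hypothesis pruning under uniform noise without faults.

Persistent faults were introduced into the budgeted problem in [5], with a stated greedy ratio of $1-e^{-1/|\mathcal Q|}$ for uniform modes. Yong and Ozay [1, Theorem 2] added stochastic noise and stated the ratio $1-e^{-1/\zeta_{\rm I}}$, with $\zeta_{\rm I}\le|\mathcal Q||\mathcal W|^T$ in the uniform case. Both arguments use a bound on weak adaptive submodularity that Fujii and Sakaue refuted [6, Appendix G.2]. We know of no guarantee that has replaced them. The results of [7]–[10] concern a different objective, the cost of completing a diagnosis.

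*Contributions.* For uniform faults and noise with $|\mathcal Q|\ge5$, we show that the best ratio achievable in polynomial time is exactly $2/(|\mathcal Q|+1)$. This ratio depends on neither $T$ nor $|\mathcal W|$. Even without noise, it is asymptotically twice the ratio stated in [1], [5]. We also determine, up to a factor $O(1+\log|\mathcal W|)$, the budget at which such a ratio becomes available when $|\mathcal Q|$ is part of the input, and we give upper and lower bounds for biased noise.

Several tools are borrowed. Balanced splitting with repeated queries comes from generalized binary search [11]. Bounding an adaptive policy through its expected action counts, followed by Poisson rounding, is used in stochastic submodular maximization [12]. Our reductions hide a question in a random tuple as in [13], [14], and hide a label in a sparse parity as in [15], [16]. The main new step is a charging argument on pairs of states: a measurement that contradicts one mode of $x'$ when $x$ is true earns reward when that mode of $x'$ is itself true.

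## II. Motivation: A Fault That Defeats the Greedy Policy

The following parity example, in the spirit of [6], [10], shows that the conclusion of [1, Theorem 2] fails along with its proof.

Fix $T\ge2$. States $x_0,x_1$ each have prior $(1-T\epsilon)/2$, and states $d_1,\dots,d_T$ each have prior $\epsilon$. The fault mode $q$ is a uniform bit. Action $v'$ returns $q$, action $v''$ returns $q\oplus\mathbf 1[x=x_1]$, and action $e_i$ returns $\mathbf 1[x=d_i]$. Every outcome also carries a uniform noise coordinate in $\mathcal W$.

Neither $v'$ nor $v''$ eliminates a state until the other has been taken. If the state is $x_0$ or $x_1$, the greedy policy therefore spends its whole budget on $e_1,\dots,e_T$, and its expected reward is at most $2T\epsilon$. Taking $v'$ and $v''$ earns at least $(1-T\epsilon)^2/2$. The greedy ratio thus tends to zero with $\epsilon$, while $|\mathcal Q|$, $|\mathcal W|$ and $T$ stay fixed.

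## III. Problem Formulation

Let $\mathcal X,\mathcal V,\mathcal Y$ be finite sets of states, actions and outcomes. An *object* is a pair $h=(x,q)\in\mathcal X\times\mathcal Q$ with $p_h=\mathbb P[x,q]>0$. We write $p_x=\mathbb P[x]$ and $\beta_h=\mathbb P[q|x]$. The true object is drawn once. Action $v$ at time $t$ returns $y_t=\mu(v,x,q,w_t)$, and actions may be repeated. We use the assumptions of [1], taking every noise mode to have positive probability:

(A1) Given $h$, the modes $w_1,w_2,\dots$ are independent with law $\mathbb P[w|h]>0$ on $\mathcal W$.

(A2) For each $h$ and $v$, the map $w\mapsto\mu(v,h,w)$ is injective.

Hence the set $B_{h,v}$ of possible outcomes has exactly $|\mathcal W|$ elements. An object $h$ is *compatible* with a history $\psi$ if $y\in B_{h,v}$ for all $(v,y)\in\psi$. A state is compatible if one of its objects is. The reward, called $f_{\rm I}$ in [1], is
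$$f(\psi)=1-\sum_{x\text{ compatible with }\psi}p_x .$$
The other two rewards of [1] both simplify to $1-\mathbb P[y_{1:T}|v_{1:T}]$. Under uniform noise every policy using $T$ actions earns at least $1-|\mathcal W|^{-T}$ for them, so we concentrate on $f$.

**Problem 1.** *Among policies $\pi$ that take at most $T$ actions, maximize the expected final reward $f_{avg}(\pi)$.*

We denote the maximum by $\mathrm{OPT}$. A policy has *ratio* $\alpha$ if $f_{avg}(\pi)\ge\alpha\,\mathrm{OPT}$. It is *polynomial-time* if it computes each action in time polynomial in $T$ and in the size of the tables for $\mu$ and the rational probabilities. Extra actions never reduce $f$, so policies may be assumed to take exactly $T$ actions.

## IV. Preliminaries

**Definition 1** (Flat Noise). *The noise is* flat *if there are numbers $\nu_v(y)$ such that $\mathbb P[y|h,v]=\nu_v(y)$ whenever $y\in B_{h,v}$. An instance is* uniform *if $\mathbb P[q|x]=1/|\mathcal Q|$ and $\mathbb P[w|h]=1/|\mathcal W|$ throughout.*

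Uniform noise is flat, and so are sensor dropouts at a fixed rate. In information theory such channels are called singular.

Let $\omega$ and $\bar\omega$ be the smallest and largest values of $\mathbb P[w|h]$. With $H_n=\sum_{i\le n}1/i$, put
$$\lambda=\min\Big\{\tfrac15,\ \min_h\beta_h\Big\},\qquad \rho=\frac{2\lambda}{1+\lambda},\qquad T_0=\frac{H_{|\mathcal W|}}{\lambda\omega}.$$
For uniform instances, $\rho=\min\{1/3,\,2/(|\mathcal Q|+1)\}$ and $T_0=O(|\mathcal Q||\mathcal W|H_{|\mathcal W|})$.

The hardness proofs use the following published results.

**(F1)** [17], [18]. For every $\xi>0$ there are alphabets $\Sigma,\Sigma'$ for which the following is NP-hard. Given a biregular bipartite graph on $U\cup U'$ and a map $\chi_e:\Sigma\to\Sigma'$ for each edge, distinguish whether some labeling satisfies every edge or every labeling satisfies at most a fraction $\xi$. An edge is satisfied when $\chi_e$ sends its left label to its right label.

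**(F2)** [19]. For some $\eta>0$, it is NP-hard to distinguish whether a graph of maximum degree three has a vertex cover of size at most $k$ or none of size at most $(1+\eta)k$.

**(F3)** [20, Theorem 5.1]. Given $c_1,\dots,c_n,t\in\mathbb F_2^d$ and a parameter $k$, it is W[1]-hard to distinguish whether $t$ is a sum of at most $k$ of the $c_l$ or is not a sum of at most $10k$ of them.

**(F4)** [21]. In time $\mathrm{poly}(n/\epsilon)$ one can construct a multiset in $\mathbb F_2^n$ on which every nonzero linear form has bias at most $\epsilon$. By Fourier expansion, each affine subspace then has probability within $\epsilon$ of its uniform measure.

**(F5)** [3]. For every $\eta>0$, it is NP-hard to distinguish whether some $T$ sets of a given set system cover the universe or every $T$ sets cover at most a fraction $1-1/e+\eta$.

## V. Active Diagnosis at the Approximation Threshold

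TABLE I: Approximation ratios. The achieved ratios omit a factor $1-15\sqrt{T_0/T}$. The last column holds under the complexity assumptions stated below.

| Setting | Stated in [1] | Achieved here | Upper bound |
|---|---|---|---|
| Uniform, $\lvert\mathcal Q\rvert\ge5$ | $1-e^{-1/(\lvert\mathcal Q\rvert\lvert\mathcal W\rvert^T)}$ | $2/(\lvert\mathcal Q\rvert+1)$ | $2/(\lvert\mathcal Q\rvert+1)$ |
| Uniform, $\lvert\mathcal Q\rvert=2,3,4$ | as above | $2/5,\ 1/3,\ 1/3$ | $0.516,\ 0.443,\ 0.396$ |
| Flat noise, any fault prior | at most $\lvert\mathcal W\rvert^{-T}$ | $\rho$ | $\rho$ for $1/\lambda\in\mathbb N$ |
| Arbitrary noise | at most $\lvert\mathcal W\rvert^{-T}$ | $\rho(\lvert\mathcal W\rvert\omega)^5(\lvert\mathcal W\rvert\bar\omega)^{-T}$ | $2^{-o(T)}$ is impossible |

### A. Overview

Our policy $\pi^\circ$ has two stages. Assume that $T>T_0$ and that the noise is flat, and let $\delta=\sqrt{T_0/T}$.

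*1) Settling the Actions:* Let $C$ be the current set of compatible objects. Call $v$ *settled* if there is a set $B_v\in\{B_{h,v}:h\in C\}$ such that
$$\sum_{h\in C:\ B_{h,v}\ne B_v}p_h\le\lambda\delta .$$
While an unsettled action exists, repeat the first such action until it has shown $|\mathcal W|$ different outcomes, and then update $C$.

Let $\tau$ be the number of actions this stage would take without a budget. If $\tau\ge T$, the policy stops at time $T$. We call the final set $C$ a *cell* and fix a choice of the sets $B_v$ for each cell.

*2) Rounding a Linear Program:* Fix a cell $C$, and let $C_x$ be the set of its objects with state $x$. A *draw* is a pair $(v,y)$ with $y\in B_v$, and it *kills* $h$ if $y\notin B_{h,v}$. For $u\in\mathbb R_{\ge0}^{\mathcal V}$ and $J\subseteq C$, define
$$r_u(J)=\sum_{\substack{\text{draws }(v,y)\text{ that kill}\\ \text{some object of }J}}u_v\nu_v(y),\qquad \ell_{h,x}(u)=\min\Big\{1,\ \min_{g\in C_x}r_u(\{h,g\})\Big\},$$
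with $\ell_{h,x}=1$ when $C_x=\emptyset$. Each $\ell_{h,x}$ is a minimum of affine functions, so
$$L_C=\max\Big\{\sum_{h\in C}\sum_{x\in\mathcal X}p_hp_x\,\ell_{h,x}(u)\ :\ u\ge0,\ \sum_vu_v=T\Big\}\tag{1}$$
is a linear program of polynomial size. The policy solves (1) and samples its remaining $T-\tau$ actions independently from $u/T$. Appendix C derandomizes this step.

### B. Theoretical Analysis

Proofs not given here are in the Appendix.

*1) Flat Noise:*

**Theorem 1.** *For flat noise, any prior $\mathbb P[x,q]$ and any $T>T_0$, the policy $\pi^\circ$ has a deterministic polynomial-time implementation with*
$$f_{avg}(\pi^\circ)\ \ge\ \Big(1-15\sqrt{T_0/T}\Big)\,\frac{2\lambda}{1+\lambda}\;\mathrm{OPT}.$$

**Theorem 2.** *Fix $|\mathcal Q|\ge3$ and $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time policy has ratio $2/(|\mathcal Q|+1)+\varepsilon$ on all uniform instances, even with $|\mathcal W|=1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the same holds for randomized policies and for each fixed $|\mathcal W|$.*

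**Corollary 1** (Exact Threshold). *Fix $|\mathcal Q|\ge5$ and $|\mathcal W|\ge1$. For every $\varepsilon>0$, a deterministic polynomial-time policy has ratio $2/(|\mathcal Q|+1)-\varepsilon$ on uniform instances with any budget. No polynomial-time policy has ratio $2/(|\mathcal Q|+1)+\varepsilon$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Let $\varepsilon<1$. If $T\ge225\,T_0/\varepsilon^2$, apply Theorem 1. Otherwise $T$ is bounded by a constant, and backward induction over the $(|\mathcal V||\mathcal Y|)^{O(T)}$ histories is optimal. The second claim is Theorem 2. ∎

*2) The Required Budget:* The running time in Theorem 1 is polynomial in $|\mathcal Q|$ and $|\mathcal W|$ as well. On uniform instances it gives ratio $\Omega(1/|\mathcal Q|)$ once $T$ is a sufficiently large multiple of $|\mathcal Q||\mathcal W|H_{|\mathcal W|}$. Apart from the constant and the factor $H_{|\mathcal W|}$, this condition is necessary.

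**Theorem 3.** *Fix $|\mathcal W|\ge1$ and $c>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time policy has ratio $|\mathcal Q|^{-c}$ on all uniform instances with $T\ge|\mathcal Q||\mathcal W|/4$.*

*3) Arbitrary Noise:*

**Theorem 4.** *Under (A1) and (A2) alone, and for $T>T_0$, the randomized policy $\pi^\circ$ run with $\nu_v\equiv1/|\mathcal W|$ satisfies*
$$f_{avg}(\pi^\circ)\ \ge\ \Big(1-15\sqrt{T_0/T}\Big)\,\frac{\rho\,(|\mathcal W|\omega)^5}{(|\mathcal W|\bar\omega)^T}\;\mathrm{OPT}.$$

**Remark 1.** The factor $\zeta_{\rm I}$ of [1] is at least the largest ratio of compatible prior mass to probability among histories of length $T+1$. Fix an action sequence and sum over its outcome sequences. The masses add up to at least $|\mathcal W|^{T+1}$ and the probabilities to one. So the ratio stated in [1] never exceeds $|\mathcal W|^{-T}$. For fixed $\lambda$ and $\omega$, Theorem 4 improves it by a factor $\Omega(\bar\omega^{-T})$ as $T\to\infty$.

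**Theorem 5.** *Let $\alpha(\omega,T)>0$ be computable and rational-valued, with $\alpha(\omega,T)\ge2^{-o(T)}$ for each fixed $\omega$. Unless $\mathrm{FPT}=\mathrm W[1]$, no deterministic polynomial-time policy has ratio $\alpha(\omega,T)$ on all instances with $|\mathcal Q|=1$ and $|\mathcal W|=2$.*

Flatness therefore cannot be dropped from Theorem 1.

*4) Special Cases:* The formula $2/(|\mathcal Q|+1)$ is too large whenever $|\mathcal Q|\le4$, so the range in Corollary 1 cannot be extended.

**Proposition 1** (Few Fault Modes). *On uniform instances with fixed $|\mathcal Q|$, no deterministic polynomial-time policy has a constant ratio above $\frac12\big[(1-\frac1e)+(1-\frac1e)^{|\mathcal Q|}\big]$ unless $\mathrm P=\mathrm{NP}$. On uniform instances with $|\mathcal Q|=2$, Theorem 1 holds with $2/5$ in place of $2\lambda/(1+\lambda)$.*

For every $|\mathcal Q|\ge2$, our limiting ratio exceeds $1-e^{-1/|\mathcal Q|}$, the value stated in [1] without noise. For $|\mathcal Q|=1$, the optimal ratio $1-1/e$ already follows from the methods of [2], [4].

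## VI. Illustrative Example

Return to Section II with $T>T_0$ and $T\epsilon\le\lambda\delta$. Each $e_i$ is settled throughout, whereas $v'$ and $v''$ are unsettled until they have been used. The first stage therefore takes these two actions, using $2|\mathcal W|H_{|\mathcal W|}$ measurements in expectation. As $\epsilon\to0$, completing this stage yields expected reward $1/2$, which is also the limiting reward for knowing the state exactly. The greedy reward tends to zero.

For a numerical comparison, take a uniform instance with three sensors that may each be faulty and one noise bit. Then $|\mathcal Q|=8$ and $|\mathcal W|=2$. The ratio stated in [1] is below $2^{-T-3}$, while the threshold in Corollary 1 is $2/9$. The aircraft model simulated in [1] has biased bit flips, so it belongs to the setting of Theorem 4.

## VII. Conclusions

With five or more equally likely fault modes, budgeted active diagnosis has approximation threshold $2/(|\mathcal Q|+1)$, and uniform noise does not lower it. Biased noise forces an exponential loss even without faults. We have not determined the exact thresholds for two, three and four modes, the best exponent for biased noise, or whether the factor $H_{|\mathcal W|}$ in $T_0$ is needed.

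## References

[1] S.Z. Yong and N. Ozay. Discrete state estimation with persistent sensor faults and non-persistent noise via noisy Bayesian active diagnosis. In *American Control Conference*, 2018.

[2] D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 42, 2011.

[3] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

[4] S. Javdani, M. Klingensmith, J.A. Bagnell, N.S. Pollard, and S.S. Srinivasa. Efficient touch based localization through submodularity. In *ICRA*, 2013.

[5] S.Z. Yong, L. Gao, and N. Ozay. Weak adaptive submodularity and group-based active diagnosis with applications to state estimation with persistent sensor faults. In *American Control Conference*, 2017.

[6] K. Fujii and S. Sakaue. Beyond adaptive submodularity: Approximation guarantees of greedy policy with adaptive submodularity ratio. In *ICML*, 2019. arXiv:1904.10748.

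[7] D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. In *NIPS*, 2010.

[8] G. Bellala, S.K. Bhavnani, and C. Scott. Group-based active query selection for rapid diagnosis in time-critical situations. *IEEE Trans. Inf. Theory*, 58(1), 2012.

[9] Y. Chen, S.H. Hassani, and A. Krause. Near-optimal Bayesian active learning with correlated and noisy tests. In *AISTATS*, 2017.

[10] S. Jia, F. Navidi, V. Nagarajan, and R. Ravi. Optimal decision tree and adaptive submodular ranking with noisy outcomes. arXiv:2312.15357.

[11] R. Nowak. The geometry of generalized binary search. *IEEE Trans. Inf. Theory*, 57(12), 2011.

[12] A. Asadpour and H. Nazerzadeh. Maximizing stochastic monotone submodular functions. *Management Science*, 62(8), 2016.

[13] U. Feige and J. Kilian. Two-prover protocols: Low error at affordable rates. *SIAM J. Comput.*, 30(1), 2000.

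[14] D. Moshkovitz. Parallel repetition from fortification. In *FOCS*, 2014.

[15] A. Bhattacharyya, A. Gadekar, S. Ghoshal, and R. Saket. On the hardness of learning sparse parities. arXiv:1511.08270.

[16] C. Koch, C. Strassle, and L.-Y. Tan. Fast decision tree learning solves hard coding-theoretic problems. arXiv:2409.13096.

[17] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

[18] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.

[19] M. Chlebík and J. Chlebíková. Complexity of approximating bounded variants of optimization problems. *Theoret. Comput. Sci.*, 354(3), 2006.

[20] A. Bhattacharyya, É. Bonnet, L. Egri, S. Ghoshal, Karthik C.S., B. Lin, P. Manurangsi, and D. Marx. Parameterized intractability of even set and shortest vector problem. *J. ACM*, 68(3), 2021. arXiv:1909.01986.

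[21] J. Naor and M. Naor. Small-bias probability spaces: Efficient constructions and applications. *SIAM J. Comput.*, 22(4), 1993.

## Appendix

### A. Cells and the Relaxation

**Lemma 1.** *Under (A1) and (A2):*

*(i) The cell reached depends only on the true object, and the cells partition the objects.*

*(ii) $\mathbb E[\tau\,|\,h]\le\delta T$ for every $h$.*

*(iii) If an action $v$ returns an outcome outside $B_v$ in the second stage, the final reward is at least $1-\delta$.*

*Proof.* A round on $v$ reveals $B_{h,v}$ for the true $h$. All supports have the same size, so the objects of $C$ that stay compatible are exactly those with this support. The first stage is therefore a deterministic decision tree on supports, which proves (i).

Each round removes object mass greater than $\lambda\delta$, so there are at most $1/(\lambda\delta)$ rounds. While $i$ outcomes remain unseen, a new one appears with probability at least $i\omega$. A round thus has expected length at most $H_{|\mathcal W|}/\omega$, and $\mathbb E[\tau|h]\le T_0/\delta=\delta T$.

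After an outcome outside $B_v$, the compatible objects have mass at most $\lambda\delta$. Since $p_x\le p_h/\lambda$ for $h=(x,q)$, the compatible states have mass at most $\delta$. ∎

Assume now that the noise is flat, and fix a cell $C$. Since $B_v$ is the support of an object, $\nu_v$ is a probability distribution on $B_v$. A *reference draw* for $v$ is a pair $(v,y)$ with $y$ sampled from this distribution. The real outcome under $h\in C$ has law $\nu_v$ on $B_{h,v}$. The two laws agree on $B_v\cap B_{h,v}$, so they can be coupled as follows:

(★) If the reference draw does not kill $h$, the real outcome equals the reference outcome. Otherwise the real outcome lies outside $B_v$.

**Lemma 2.** *For flat noise, $\mathrm{OPT}\le\sum_CL_C$.*

*Proof.* Take a deterministic optimal policy, defined arbitrarily on impossible histories. For a cell $C$, run it for $T$ steps on fresh reference draws, and let $u_v$ be the expected number of uses of $v$. The vector $u$ is feasible in (1) and depends only on $C$.

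Fix $h\in C$. Couple this run with the real run under $h$ by (★), until $h$ is first killed. If $h$ is never killed, the runs coincide. Hence, for each $g\in C_x$, the real run can eliminate $x$ only if some reference draw kills $h$ or $g$. The expected number of such draws is $r_u(\{h,g\})$. Given $h$, the state $x$ is therefore eliminated with probability at most $\ell_{h,x}(u)$. Multiply by $p_hp_x$ and sum. ∎

### B. Rounding

Put $\phi(s)=1-e^{-s}$. Let $\gamma_j(s)=e^{s-1}\phi(s)^j$ for $1\le j\le5$, and let $\gamma_j=0$ for $j\ge6$.

**Lemma 3.** *Let $j\ge1$ be an integer, let $s\in[0,1]$, and let $a,b\in(0,1-\lambda]\cup\{1\}$ with $b\ge j\lambda$. Then*
$$a\big(\gamma_j(s)-\rho s\big)+b\big(\phi(s)-\rho s\big)\ \ge\ -(1-\rho)(1-b)\,\mathbf 1[a=1].$$

*Proof.* We may take $s>0$. Recall that $\lambda\le1/5$ and $\rho\le1/3$. The function $\kappa(s)=\phi(s)/s$ is decreasing, with
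$$\kappa(1/2)>0.786,\qquad\kappa(3/4)>0.703,\qquad\kappa(1)>0.632.$$
Also $\gamma_1(s)=(e^s-1)/e\ge s/e$ and $\gamma_2(s)=(2\sinh(s/2))^2/e\ge s^2/e$. For $j=1$, both brackets are thus nonnegative. Let $j\ge2$.

*Case $a\le1-\lambda$.* The left side is affine in $a$, nonnegative at $a=0$, and increasing in $b$. It suffices to treat $a=1-\lambda$ and $b=j\lambda$. After division by $\lambda$, the claim becomes $\frac{1-\lambda}{\lambda}\gamma_j+j\phi\ge(2+(j-2)\rho)s$. This follows from
$$\frac{4\gamma_j(s)+j\phi(s)}{s}\ \ge\ \frac{j+4}{3},\tag{2}$$
which we check for each $j$.

- For $j=2$, use $\phi\ge s-s^2/2$ and $4/e>1$.
- For $j=3$, the left side of (2) is at least $\kappa(s)(3+4s^2/e)$. On $[0,\frac12]$, $[\frac12,\frac34]$ and $[\frac34,1]$, this is at least $0.786\cdot3$, $0.703\cdot3.36$ and $0.632\cdot3.82$, respectively. Each exceeds $7/3$.
- For $j=4$, it is at least $\kappa(s)(4+4s^2\phi(s)/e)$. This is at least $0.703\cdot4$ for $s\le\frac34$ and at least $0.632\cdot4.4$ otherwise. Both exceed $8/3$.
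- For $j\ge5$, it is at least $0.632j\ge(j+4)/3$.

*Case $a=1$, $b\le1-\lambda$.* Raising $a$ from $1-\lambda$ to $1$ lowers the left side by at most $\rho\lambda\le(1-\rho)(1-b)$.

*Case $a=b=1$.* We need $\gamma_j+\phi\ge2\rho s$. If $j\ge6$, then $\lambda\le1/6$ and $2\rho\le4/7<\kappa(1)$. If $j\le5$, then $(\gamma_j+\phi)/s\ge\kappa(s)(1+e^{s-1}\phi(s)^4)$. This is at least $0.703$ for $s\le\frac34$ and at least $0.632\cdot1.06$ otherwise. Both exceed $2/3$. ∎

For each cell, fix an optimal $u$ in (1). A *random draw* equals $(v,y)$ with probability $u_v\nu_v(y)/T$. For $h\in C$ and a collection of draws, define the event
$$A_{h,x}=\{h\text{ is killed}\}\ \cup\ \{|C_x|\le5\text{ and every object of }C_x\text{ is killed}\}.$$
It is increasing in the collection, and whenever it holds, at most five draws witness it. Let $P_n(h,x)$ be its probability under $n$ independent random draws. Let $P(h,x)=\mathbb E\,P_N(h,x)$, where $N$ is Poisson with mean $T$.

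**Lemma 4.** $\ \sum_h\sum_xp_hp_xP(h,x)\ge\rho\sum_CL_C.$

*Proof.* With $N$ draws, the counts of the pairs $(v,y)$ are independent Poisson variables with means $u_v\nu_v(y)$. Let $h\in C$ and $z_h=\min\{1,r_u(\{h\})\}$. If $C_x=\emptyset$, then $P(h,x)=\ell_{h,x}=1$. Otherwise put $s_{h,x}=\ell_{h,x}(u)-z_h$. Since $r_u$ is monotone and subadditive,
$$0\le s_{h,x}\le1-z_h,\qquad s_{h,x}\le z_g\quad\text{for all }g\in C_x.\tag{3}$$

We claim that
$$P(h,x)\ge\phi(z_h)+\gamma_{|C_x|}(s_{h,x}).\tag{4}$$
If $z_h=1$ or $|C_x|\ge6$, the last term vanishes and (4) is clear. Otherwise $h$ survives with probability $e^{-z_h}\ge e^{s_{h,x}-1}$. The draws that spare $h$ are independent of this event. Among them, the mean number that kill a given $g\in C_x$ is $r_u(\{h,g\})-r_u(\{h\})\ge s_{h,x}$. By Harris's inequality, increasing events of independent variables are positively correlated. These draws therefore kill all of $C_x$ with probability at least $\phi(s_{h,x})^{|C_x|}$, which proves (4).

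Let $a_{C,x}=\sum_{h\in C_x}\beta_h$. Substitute (4) into $\sum_{h,x'}p_hp_{x'}(P(h,x')-\rho\,\ell_{h,x'})$ and group the terms by the state $x$ of $h$. Exchange the names $x$ and $x'$ in the terms $\phi(z_h)-\rho z_h$ and in the terms with $C_{x'}=\emptyset$. The sum is then at least
$$\sum_{x,x'}p_xp_{x'}\Big[\sum_{C:\ C_x,C_{x'}\ne\emptyset}G_C(x,x')+(1-\rho)\sum_{C:\ C_x=\emptyset}a_{C,x'}\Big],\tag{5}$$
where, with $j=|C_{x'}|$,
$$G_C(x,x')=\sum_{h\in C_x}\beta_h\big(\gamma_j(s_{h,x'})-\rho s_{h,x'}\big)+\sum_{g\in C_{x'}}\beta_g\big(\phi(z_g)-\rho z_g\big).$$

Write $a=a_{C,x}$ and $b=a_{C,x'}$. These satisfy the hypotheses of Lemma 3, because every object has $\beta_h\ge\lambda$. The quantity $G_C(x,x')$ is the average, with weights $\beta_h\beta_g/(ab)$, of
$$a\big(\gamma_j(s_{h,x'})-\rho s_{h,x'}\big)+b\big(\phi(z_g)-\rho z_g\big).\tag{6}$$
Since $\rho<1/e$, the function $\phi(z)-\rho z$ increases on $[0,1]$. By (3) and Lemma 3,
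$$G_C(x,x')\ge-(1-\rho)(1-b)\,\mathbf 1[a=1].$$
At most one cell has $a=1$. If there is one, all other cells miss $x$, so the last term in the bracket of (5) equals $(1-\rho)(1-b)$. Every bracket in (5) is therefore nonnegative. ∎

### C. Proofs of Theorems 1 and 4

*Proof of Theorem 1.* We first pass from $N$ draws to the available $n=T-\tau$. Let $5\le n\le m$. A random $n$-subset of $m$ draws retains a given witness with probability at least $((n-4)/m)^5$. Together with monotonicity for $m<n$, this gives
$$P_m\le\Big(\frac{\max\{m,T\}}{n-4}\Big)^5P_n\qquad\text{for all }m.$$
We have $\mathbb E(N-T)^6=15T^3+25T^2+T\le(2\sqrt T)^6$. Minkowski's inequality then gives $\mathbb E\max\{N,T\}^5\le(T+2\sqrt T)^5$. By Bernoulli's inequality,
$$P_{T-\tau}(h,x)\ge\Big(1-\frac{5(\tau+4+2\sqrt T)}{T}\Big)P(h,x).$$
This also holds for $T-\tau\le4$, where the factor is negative and we set $P_n=0$ for $n<0$. As $T>T_0\ge5$, we have $(4+2\sqrt T)/T\le1.8\,\delta$. Lemma 1(ii) yields
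$$\mathbb E[P_{T-\tau}(h,x)\,|\,h]\ge(1-14\delta)P(h,x).\tag{7}$$

Couple the second stage with reference draws by (★). If the true object $h$ is killed, the reward is at least $1-\delta$ by Lemma 1(iii). Otherwise the real and reference outcomes agree, and every state $x$ with $C_x$ entirely killed is eliminated. In both cases,
$$f\ \ge\ (1-\delta)\sum_xp_x\mathbf 1[A_{h,x}].\tag{8}$$
The theorem is trivial if $\delta\ge1/15$. Otherwise (7), (8) and Lemmas 2 and 4 give
$$f_{avg}(\pi^\circ)\ge(1-\delta)(1-14\delta)\rho\,\mathrm{OPT}\ge(1-15\delta)\rho\,\mathrm{OPT}.$$

To derandomize, fix $C$ and $n$. Choose the $n$ actions one at a time so that the conditional expectation of $\sum_{h\in C}\sum_xp_hp_x\mathbf 1[A_{h,x}]$ never decreases, keeping the reference outcomes random. By inclusion–exclusion, each conditional probability is a signed sum of a bounded number of terms $\mathbb P[\text{no object of }J\text{ is killed}]$. Each such term is a product over the $n$ steps, so the computation takes polynomial time.

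Under flat noise, $\tau$ has the same law for all $h\in C$. Conditioning on $n$ therefore preserves the relative weights $p_h$ within a cell. Since (8) holds for every action sequence, the guarantee is unchanged. ∎

*Proof of Theorem 4.* Let $\mathrm{OPT}'$ be the optimum when the noise is made uniform on the same supports. This changes neither the reward of any history nor the cells, for which we keep the same $\delta$. Given $h$, each possible history of a deterministic policy has probability at most $\bar\omega^T$ originally and exactly $|\mathcal W|^{-T}$ after the change. Hence $\mathrm{OPT}\le(|\mathcal W|\bar\omega)^T\mathrm{OPT}'$.

The real outcome law is a mixture that gives weight $|\mathcal W|\omega$ to the uniform law on $B_{h,v}$. Mark each second-stage step independently with this probability. Generate reference draws at all steps, and use (★) at the marked ones. Then (8) holds with $A_{h,x}$ evaluated on the marked draws. A witness is entirely marked with probability at least $(|\mathcal W|\omega)^5$.

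Lemma 1, and hence (7), does not need flatness. Lemmas 2 and 4 apply to the modified instance. Together they give $f_{avg}(\pi^\circ)\ge(1-15\delta)(|\mathcal W|\omega)^5\rho\,\mathrm{OPT}'$. ∎

### D. Proofs of Theorems 2, 3 and 5

Consider a finite set $\mathcal I$ of items, each with two sets $L_\iota,R_\iota\subseteq\mathcal V$. For $S\subseteq\mathcal V$, let $N_1(S)$ count how many of these $2|\mathcal I|$ sets meet $S$. Let $N_2(S)$ count the items for which both sets meet $S$.

**Lemma 5.** *Fix $\eta>0$. Given such a system and integers $T,M$ with $N_1(S)\le2M$ for all $|S|\le T$, it is NP-hard to distinguish the following cases:*

*(Yes) Some $S$ with $|S|\le T$ has $N_1(S)=2M$ and $N_2(S)=M$.*

*(No) Every $S$ with $|S|\le T$ has $N_2(S)\le\eta M$.*

*Proof.* Start from (F1). Replace each left vertex by $|U'|$ copies and each right vertex by $|U|$ copies, joining all copies of adjacent vertices. This preserves the optimum, so we may assume that $|U|=|U'|$ and the graph is regular.

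Fix an integer $d$. A *block* is a tuple $\mathbf a\in U^d$ or $\mathbf a'\in U'^d$. A *link* is a tuple $(e,\mathbf a,i,\mathbf a',i')$ in which $e$ joins $\mathbf a_i$ to $\mathbf a'_{i'}$. Let $T=2|U|^d$, and let $M$ be the number of links. Each block lies in $2M/T$ links.

An action is a block together with a label for each of its positions. An item is a link together with a label $b\in\Sigma'$. Its set $L$ consists of the actions on $\mathbf a$ whose $i$th label is sent to $b$ by $\chi_e$. Its set $R$ consists of the actions on $\mathbf a'$ whose $i'$th label is $b$.

Each action lies in exactly $2M/T$ sets, so $N_1(S)\le2M$ for $|S|\le T$. A satisfying labeling selects one action per block and gives the Yes case.

Suppose instead that every labeling satisfies at most a fraction $\xi$ of the edges. Let $|S|\le T$. For a uniformly random link, let $t$ and $t'$ be the numbers of actions of $S$ on its two blocks, and let $Z$ be the number of its items counted by $N_2$. Then
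$$\mathbb EZ=N_2/M,\qquad Z\le\min\{t,t'\},\qquad\mathbb Et+\mathbb Et'\le2.$$
Fix an integer $\Lambda$.

*Blocks with few actions.* Label each vertex independently as follows. Choose a uniformly random block and position containing the vertex, and read that position from a random action of $S$ on the block. Use an arbitrary label if there is no such action. For a random edge, the choices at its two ends form a uniform link, and at least $Z$ of the $tt'$ pairs of actions satisfy the edge. Thus
$$\mathbb E\big[Z\,\mathbf 1[t,t'\le\Lambda]\big]\le\Lambda^2\xi.$$

*Blocks with many actions.* Let $X\subseteq U^d$ and $X'\subseteq U'^d$ have densities $m$ and $m'$. The functions $\mathbb E[\mathbf 1_X|\mathbf a_i]-m$ are projections of $\mathbf 1_X$ onto mutually orthogonal subspaces, so their variances sum to at most $m$. By convexity, the function
$$a\mapsto\frac1d\sum_i\mathbb P[\mathbf a\in X\,|\,\mathbf a_i=a]$$
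on $U$ has variance at most $m/d$. The analogous bound holds on $U'$. Given the edge of a random link, its blocks are independent. Cauchy–Schwarz therefore gives
$$\mathbb P[\mathbf a\in X,\ \mathbf a'\in X']\le mm'+\sqrt{mm'}/d.$$
Put $m_s=\mathbb P[t\ge s]$ and $m'_s=\mathbb P[t'\ge s]$. Since $\mathbb P[t>\Lambda]\le2/\Lambda$,
$$\mathbb E\big[Z\,\mathbf 1[t>\Lambda]\big]\le\sum_{s\ge1}\mathbb P[t>\Lambda,\ t\ge s,\ t'\ge s]\le\sum_{s\ge1}\Big(\frac{2m'_s}{\Lambda}+\frac{m_s+m'_s}{2d}\Big)\le\frac4\Lambda+\frac1d.$$
The same bound holds for $t'>\Lambda$.

Altogether, $N_2/M\le\Lambda^2\xi+8/\Lambda+2/d$. Choose the constants $\Lambda$ and $d$ large, and then $\xi$ small. ∎

*Proof of Theorem 2.* Let $K=|\mathcal Q|$ and take a system from Lemma 5. Create a state $x_0$ of prior $1-\sigma$ and, for each item, a state $x_\iota$ of prior $\sigma/|\mathcal I|$. The outcomes are noiseless:

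- For $x_0$, one mode always returns $2$ and the other $K-1$ always return $0$.
- For $x_\iota$, one mode returns $\mathbf 1[v\in L_\iota]$, one returns $\mathbf 1[v\in R_\iota]$, and the other $K-2$ always return $2$.

For a deterministic policy, let $S$ be the set of actions it takes when all outcomes are $0$. There are three kinds of history.

- A history of $2$'s earns nothing, because $K\ge3$.
- A history containing a $1$ occurs with probability $\sigma N_1(S)/(K|\mathcal I|)$ and earns between $1-\sigma$ and $1$.
- The all-zero history earns $\sigma N_2(S)/|\mathcal I|$. Its probability lies between $(1-\sigma)(K-1)/K$ and $(K-1)/K$.

Hence $f_{avg}$ lies between $(1-\sigma)\Phi(S)$ and $\Phi(S)$, where
$$\Phi(S)=\frac{\sigma}{K|\mathcal I|}\big(N_1(S)+(K-1)N_2(S)\big).$$
In units of $\sigma M/(K|\mathcal I|)$, the optimum is at least $(1-\sigma)(K+1)$ in the Yes case and at most $2+(K-1)\eta$ in the No case. For small $\sigma$ and $\eta$, the value of a policy with ratio $2/(K+1)+\varepsilon$ separates the cases. That value can be computed by simulating the policy on each object.

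For a prescribed $|\mathcal W|$, append an independent uniform coordinate to each outcome. This supplies only random bits and leaves the optimum unchanged. The gap between the cases is at least inverse polynomial, so sampling the policy's reward separates them with bounded error. The same argument covers randomized policies. ∎

*Proof of Theorem 3.* Take a graph from (F2) with edge set $E$. We may assume that $|E|$ is large and $|E|/3\le k\le|E|$. The actions are the vertices. Let
$$\mathcal Q=E\cup\{0\},\qquad K=|\mathcal Q|,\qquad \mathcal W=\{1,\dots,|\mathcal W|\},\qquad T=\lceil(1+\eta/2)k|\mathcal W|\rceil\ge K|\mathcal W|/4.$$

There are two equally likely states, $x_0$ and $x_1$. Under either state, mode $e\in E$ returns $w$, except that it returns $0$ when $v\in e$ and $w=1$. Object $(x_0,0)$ always returns $w$. Object $(x_1,0)$ copies a fixed edge mode.

Reward can be earned only under $(x_0,0)$. It then equals $1/2$ if the vertices that returned $1$ form a vertex cover, and $0$ otherwise. Under this object, the number of $1$'s is binomial with mean $T/|\mathcal W|$, whatever the policy. By Chernoff's bound it lies in $[k,(1+\eta)k]$ except with probability $2^{-\Omega(K)}$.

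Suppose a cover of size at most $k$ exists. Repeating each of its vertices until it returns $1$ succeeds with probability at least $1/2$ under $(x_0,0)$. A policy of ratio $K^{-c}$, simulated under this object, therefore produces a cover of size at most $(1+\eta)k$ with probability at least $K^{-c}/2-2^{-\Omega(K)}$. Polynomially many simulations decide (F2) with one-sided error. ∎

*Proof of Theorem 5.* Take an instance of (F3) with $t\ne0$, and put $\omega=1/(10k)$. Choose $m\ge10$ such that $T=mk+1$ satisfies
$$\alpha(\omega,T)>8T\,(0.6)^m.$$
Such an $m$ exists and is computable from $k$.

The equally likely states are the members $(\xi_1,\dots,\xi_m)\in(\mathbb F_2^d)^m$ of the multiset in (F4), with $\epsilon=2^{-T-m}$. The *label* of a state is $(\langle\xi_i,t\rangle)_{i\le m}$. Each label has mass at most $2^{-m}+\epsilon$. The noise is a bit $w$ with $\mathbb P[w=1]=\omega$. There are two kinds of action:

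- A *probe* $(i,l)$ returns $\langle\xi_i,c_l\rangle\oplus w$. Probes eliminate nothing.
- A *guess* $z\in\mathbb F_2^m$ returns $(\mathbf 1[\text{label}=z],\,w)$.

Suppose $t$ is a sum of at most $k$ of the vectors. Probe those vectors for every $i$, and guess the resulting label. All probes are correct with probability at least $(1-\omega)^{mk}\ge0.9^m$. A correct guess earns at least $1/2$, so $\mathrm{OPT}\ge0.9^m/2$.

Suppose $t$ is not a sum of at most $10k$ of them. Fix a deterministic policy and the noise sequence, and answer every guess negatively. This produces a tree with at most $2^T$ leaves, each an affine subspace, with at most $T$ guesses on each path. The real run makes a correct guess only if the true label is guessed on the corresponding path.

On a given path, at most $T/(10k+1)\le m/10$ indices $i$ are probed more than $10k$ times. For every other index, $t$ lies outside the span of the probed vectors. Under the uniform measure on $(\mathbb F_2^d)^m$, these label bits remain independent and uniform given the leaf. By (F4), a correct guess has probability at most $T2^{-0.9m}+T2^T\epsilon$. Incorrect guesses eliminate mass at most $T(2^{-m}+\epsilon)$. Hence
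$$\mathrm{OPT}\le4T\,2^{-0.9m}\le4T\,(0.54)^m<\alpha(\omega,T)\,0.9^m/2.$$

The value of a policy with ratio $\alpha$ thus separates the cases. It can be computed by enumerating the states and the $2^T$ noise sequences. Since $T$ depends only on $k$, this is a fixed-parameter algorithm for (F3). ∎

### E. Proof of Proposition 1

Let $K=|\mathcal Q|$, and let the actions be the sets in (F5). A state $x_0$ of prior $1-\sigma$ always returns $0$. The remaining mass is spread evenly over all $K$-tuples of elements of the universe. Mode $i$ of a tuple reports whether its $i$th element lies in the queried set.

Suppose the actions on the all-zero path cover a fraction $\theta$ of the universe. A $1$ then appears with probability $\sigma\theta$, and the all-zero history earns $\sigma\theta^K$. So $f_{avg}$ lies between $(1-\sigma)\sigma(\theta+\theta^K)$ and $\sigma(\theta+\theta^K)$. Comparing $\theta=1$ with $\theta\le1-1/e+\eta$, as in Theorem 2, proves the first claim.

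For the second claim, it suffices to show that (6) is nonnegative when $\rho$ is replaced by $2/5$. Here $j\in\{1,2\}$, $b=j/2$ and $0<a\le1$. By (3), the arguments satisfy $0\le s\le z\le1$. Since $\phi(z)-0.4z\ge0.232z$, we may take $a=1$.

For $j=1$, expression (6) is at least $-0.033s+0.116z\ge0$. For $j=2$, it is concave in $z$, so only the endpoints matter. At $z=s$ it is at least $0.2s-(1/2-1/e)s^2\ge0$. At $z=1$ it is at least $s^2/e-0.4s+0.232>0$. ∎
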